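# Reconstruction on trees: How many counts are needed?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A symbol is broadcast from the root of the $d$-ary tree to the $N=d^n$ leaves at level $n$, through a channel $M$ on each edge. When $d|\lambda_2(M)|^2>1$, the count of the symbols at the leaves carries information on the root. When $d|\lambda_2(M)|^2<1$ it does not, although reconstruction may still be possible. We ask how many counts are then needed, if each is taken over a set of leaves chosen freely in advance.

For every channel with positive entries and $d|\lambda_2|^2<1$, we show that a power of $N$ is needed. For the positive binary channels and the positive symmetric channels which are solvable in this range, the number is $N^{\gamma+o(1)}$, where $\gamma$ is also the exponent of the number of single leaves one must read. Thus pooling leaves gains nothing in the exponent. We have $\gamma\ge\log(1/|\lambda_2|)/\log d>1/2$. For fixed $\lambda_2\in(1/d,1/\sqrt d)$, the first inequality becomes an equality in the limit of many symbols or of strong asymmetry. The same exponent governs the memory needed to evaluate an informative statistic in one pass, when the leaves arrive in arbitrary order.

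Keywords: Tree, Markov chain, Kesten–Stigum bound, Potts model, Pooled data, Cumulants.

## 1 Introduction

### 1.1 Definitions

Let $M$ be a channel on $\mathcal A=\{1,\dots,k\}$, $k\ge2$, with matrix $(\mathbf M_{i,j})$, stationary distribution $\pi$, and second eigenvalue (in absolute value) $\lambda_2(M)$. We call $M$ **positive** if all its entries are positive. On the $d$-ary tree, $d\ge 2$, the root $\rho$ receives a symbol $\sigma_\rho$ with law $\pi$. Every other vertex $v$ obtains $\sigma_v$ from the symbol of its parent through an independent copy of $M$.

We write $L_n$ for level $n$, call its $N=d^n$ vertices leaves, and put $\sigma_S=(\sigma_v)_{v\in S}$. Conditioning on $\sigma_\rho=i$ is denoted by $\mathbf P^i$ and $\mathbf E^i$. The **advantage** of a random variable $Y$ is

$$\operatorname{adv}(Y)=\max_{i,j}\ d_{TV}\big(\mathbf P^i[Y\in\cdot\,],\mathbf P^j[Y\in\cdot\,]\big).$$

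The reconstruction problem is **solvable** if $\operatorname{adv}(\sigma_{L_n})\not\to0$. Write $I$ for mutual information, with natural logarithms. Pinsker's inequality, and the bound of relative entropy by $\chi^2$, give

$$\tfrac12\min_i\pi_i\cdot\operatorname{adv}(Y)^2\le I(\sigma_\rho;Y)\le 2k\operatorname{adv}(Y).\tag{1}$$

A **pool** is any set $A\subset L_n$. Its **count** is the vector $c_A=(\#\{v\in A:\sigma_v=i\})_{i\in\mathcal A}$.

**Definition 1** *$K_n(\epsilon)$ is the least $K$ for which there are pools $A_1,\dots,A_K$ with $\operatorname{adv}(c_{A_1},\dots,c_{A_K})\ge\epsilon$. $R_n(\epsilon)$ is the least size of a set $S\subset L_n$ with $\operatorname{adv}(\sigma_S)\ge\epsilon$.*

The pools may overlap, but they are fixed before any data are seen. Our lower bounds apply to a much wider class of statistics.

**Definition 2** *The **width** $w(f)$ of a function $f$ on $\mathcal A^{L_n}$ is the least $w$ such that the following holds for every $A\subset L_n$. Using shared random coins, a player who knows $x_A$ can send $w$ bits to a player who knows $x_{L_n\setminus A}$, who then outputs $f(x)$ with probability at least $2/3$, for every $x$. $W_n(\epsilon)$ is the least width of an $f$ with $\operatorname{adv}(f(\sigma_{L_n}))\ge\epsilon$.*

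Counts can be computed by sending partial counts, and a single leaf is a pool. Hence

$$\frac{W_n(\epsilon)}{k\lceil\log_2(N+1)\rceil}\le K_n(\epsilon)\le R_n(\epsilon).\tag{2}$$

Suppose that a randomized algorithm with $2^s$ states receives the pairs $(v,x_v)$ in one pass, and returns $f(x)$ with probability at least $2/3$ for every input and every order. Then $s\ge w(f)$. On the other hand, $\sigma_S$ can be stored in $|S|\lceil\log_2k\rceil$ bits. So the one-pass memory needed for advantage $\epsilon$ lies between $W_n(\epsilon)$ and $\lceil\log_2k\rceil R_n(\epsilon)$.

### 1.2 Earlier work

The case of one count over the whole level is understood.

**Theorem A (Mossel and Peres [13])** *$\operatorname{adv}(c_{L_n})$ stays bounded away from $0$ if $d|\lambda_2(M)|^2>1$, and tends to $0$ if $d|\lambda_2(M)|^2<1$.*

Mossel [12] discovered that the problem may be solvable in the second case, that is, below the Kesten–Stigum bound. His main examples are the binary channels

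$$\mathbf M=\begin{pmatrix}1-\delta_1&\delta_1\\1-\delta_2&\delta_2\end{pmatrix},\qquad\lambda_2(M)=\delta_2-\delta_1,\tag{3}$$

and the symmetric channels on $k=q$ symbols,

$$\mathbf M_{i,j}=\delta\ \ (i\ne j),\qquad\mathbf M_{i,i}=1-(q-1)\delta,\qquad\lambda_2(M)=1-q\delta.\tag{4}$$

For fixed $\lambda_2>1/d$ these are solvable once $\delta_1$ is small, or $q$ is large. Sly [14] showed that there are solvable channels (4) below the bound for every $q\ge5$ and every $d\geq 2$. For such channels one must know something about where the symbols lie. The number $K_n$ measures how much.

Two results come closest to this question. Janson and Mossel [10] proved that, for positive channels below the bound, reconstruction fails if each leaf is seen only with a small fixed probability. With Theorem A, this rules out the counts of all subtrees of a large fixed height. It says nothing about pools designed for the purpose. The second result concerns polynomials. A function has **degree at most $r$** if it is a sum of functions of at most $r$ leaves each. Extending work of Koehler and Mossel [11], Huang and Mossel proved:

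**Theorem B (Huang and Mossel [8, Theorem 1.5])** *Let $M$ be ergodic with $d|\lambda_2(M)|^2<1$. There is $c>0$ such that every $f$ on $\mathcal A^{L_h}$ of degree at most $e^{ch}$ satisfies $\operatorname{Var}\mathbf E[f(\sigma_{L_h})\mid\sigma_\rho]\le e^{-ch}\operatorname{Var}f(\sigma_{L_h})$.*

This does not bound $K_n$ by itself, since a function of even one count may have degree $N$. Memory restrictions were studied in [9], for messages passed along the edges of the tree. I know of no earlier lower bound on $K_n$ which grows with $n$.

### 1.3 Reconstruction from many counts

Let $\mathbf M^*_{i,j}=\pi_j\mathbf M_{j,i}/\pi_i$ be the reversed channel, and let $\eta(M)$ be the largest total variation distance between two of its rows. If $M$ is positive then $\eta(M)<1$. For the channels (3) and (4), $\eta(M)=|\lambda_2(M)|$.

**Theorem 1** *Let $M$ be positive with $d|\lambda_2(M)|^2<1$, and let $0<\xi<1/\eta(M)$. There are $C,c>0$ such that every $f$ on $\mathcal A^{L_n}$ of width at most $\xi^n$ satisfies $\operatorname{adv}(f(\sigma_{L_n}))\le CN^{-c}$. The same holds for the counts of any family of at most $\xi^n$ pools.*

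For the two families of [12] we obtain matching upper and lower bounds.

**Theorem 2** *Let $M$ be a positive channel of the form (3) or (4). Suppose that $d\lambda_2^2(M)<1$ and that the reconstruction problem is solvable. Then there are $\gamma=\gamma(M,d)$ and $\epsilon_0>0$ such that, for every $0<\epsilon\le\epsilon_0$, each of $K_n(\epsilon)$, $R_n(\epsilon)$ and $W_n(\epsilon)$ equals $N^{\gamma+o(1)}$. Moreover,*

$$\frac12<\frac{\log(1/|\lambda_2(M)|)}{\log d}\le\gamma\le1.$$

**Theorem 3** *Fix $d$ and $\lambda$ with $1/d<\lambda<1/\sqrt d$. Consider the channels (3) with $\lambda_2(M)=\lambda$ as $\delta_1\downarrow0$, or the channels (4) with $\lambda_2(M)=\lambda$ as $q\to\infty$. Then $\gamma(M,d)\to\log(1/\lambda)/\log d$.*

So for these channels the number of counts jumps at the Kesten–Stigum bound from one to more than $\sqrt N$. Reading single leaves costs a power of $N$ on both sides of the bound, by Lemma 4(a) below. Above the bound pooling removes this cost entirely, and below it pooling does not change the exponent. The order of arrival matters in the same way. The recursive estimator of [12] can be evaluated from left to right with $O(\log N)$ bits, while in arbitrary order every informative statistic needs $N^{\gamma-o(1)}$ bits.

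The main step is Proposition 12. It says that a statistic of width $w$ can be simulated by reading little more than $w$ vertices near the boundary, together with a sparse random sample of the other vertices at their level. Section 2 studies observations of this kind, and shows that for (3) and (4) the sample can be dispensed with. Section 3 constructs the distributions used in the simulation. Theorems 1 and 2 are proved in Section 4, and Theorem 3 in Section 5.

## 2 Reading leaves

In Sections 2–4, $M$ is positive and $d|\lambda_2(M)|^2<1$. Fix $\theta$ with $|\lambda_2(M)|<\theta<d^{-1/2}$. Then $\mathbf M^s=\Pi+O(\theta^s)$, where every row of $\Pi$ is $\pi$. Constants $C$ may change from line to line. They may depend on $M$, $d$ and fixed parameters, but never on the depth of the tree, the set being read, or the statistic.

Let $\Gamma$ be a finite set of vertices, none an ancestor of another. Call finite-valued variables $O_\Gamma=(O_u)_{u\in\Gamma}$ **local observations** if, given all symbols not strictly below $\Gamma$, they are independent and the law of $O_u$ depends only on $\sigma_u$. Put

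$$I_u=I(\sigma_u;O_u),\qquad g_u(i)=\mathbf P[\sigma_u=i\mid O_u]/\pi_i-1.$$

Then $1+g_u(i)$ is the density of the law of $O_u$ given $\sigma_u=i$ with respect to its unconditional law. We have $\sum_i\pi_ig_u(i)=0$ and $\mathbf Eg_u(i)=0$. As in (1),

$$I_u\le\sum_i\pi_i\mathbf Eg_u(i)^2\le\mathbf E\|g_u\|_\infty^2\le CI_u.\tag{5}$$

Part (a) of the next lemma is the usual information contraction bound, as in [5], and does not use the assumption on $\lambda_2$. Part (b) is a form of the principle of Janson and Mossel [10].

**Lemma 4** *(a) $I(\sigma_\rho;O_\Gamma)\le\sum_{u\in\Gamma}\eta(M)^{|u|}I_u$, where $|u|$ is the level of $u$.*

*(b) There are $l\ge1$ and $c_0>0$ such that if $\Gamma=L_l$ and all $I_u\le c_0$, then $I(\sigma_\rho;O_\Gamma)\le\frac14d^{-l}\sum_uI_u$.*

**Proof:** A channel contracts relative entropy by a factor no larger than the maximal total variation distance between its rows [2]. Applied to $M^*$, this shows that passing from a vertex to its parent multiplies the information of an observation by at most $\eta(M)$. Information is subadditive over conditionally independent observations, so (a) follows by induction up the tree.

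For (b), let $\mathbf Q$ be the product of the laws of the $O_u$. The law of $O_\Gamma$ under $\mathbf P^i$ has $\mathbf Q$-density $\sum_{J\subset\Gamma}\Lambda_{i,J}$, where $\Lambda_{i,J}=\mathbf E^i\prod_{u\in J}g_u(\sigma_u)$ and the expectation is over the symbols only. These terms are orthogonal in $L^2(\mathbf Q)$. They satisfy

$$\Lambda_{i,\emptyset}=1,\qquad|\Lambda_{i,\{u\}}|=|\mathbf M^lg_u(i)|\le C\theta^l\|g_u\|_\infty,\qquad|\Lambda_{i,J}|\le\prod_{u\in J}\|g_u\|_\infty .$$

Write $X=\sum_uI_u$. The mutual information is at most the average $\chi^2$-divergence from $\mathbf Q$, so (5) gives

$$I(\sigma_\rho;O_\Gamma)\le C\theta^{2l}X+(e^{CX}-1-CX),$$

with $C$ independent of $l$. Choose $l$ with $C\theta^{2l}\le d^{-l}/8$. Then choose $c_0$ so that the second term is at most $d^{-l}X/8$ whenever $X\le d^lc_0$. $\square$

Fix $\kappa\in(0,1)$ with $\kappa\log k\le c_0$. A **$\kappa$-sample** of a set of vertices shows each of them, with its symbol, independently with probability $\kappa$. For $S\subset L_n$ let

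$$J_n(S)=I(\sigma_\rho;\ \sigma_S\text{ together with a $\kappa$-sample of }L_n\setminus S).$$

If $u$ has **height** $j$, that is $u\in L_{n-j}$, let $S_u$ be the part of $S$ below $u$. The part of the observation lying below $u$ has information $J_j(S_u)$ on $\sigma_u$.

For the rest of this section assume that the problem is solvable. Fix $c_1>0$ so small that $c_1\le c_0$, that $c_1\le\inf_nI(\sigma_\rho;\sigma_{L_n})$, and that

$$\text{every observation with }I_u\le c_1\text{ can be generated from a $\kappa$-sample of }\{u\}.\tag{6}$$

This is possible by (1). Indeed, the $k$ conditional laws of such an observation have a common part of mass at least $1-k(2c_1/\min_i\pi_i)^{1/2}$, and we only need this mass to be at least $1-\kappa$. Define

$$b_n=\min\{|S|:S\subset L_n,\ J_n(S)\ge c_1\}\le d^n.$$

**Lemma 5** *There is $n_0$ such that $b_n\ge1$ for $n\ge n_0$. The limit $\beta=\lim b_n^{1/n}\in[1,d]$ exists, and $b_n\le\beta^n$ for all $n\geq 1$.*

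**Proof:** Since $J_0(\emptyset)\le c_0$, Lemma 4 gives $J_{ml+s}(\emptyset)\le d^s4^{-m}c_0$. This proves the first claim.

Let $S\subset L_{n+m}$ attain $b_{n+m}$, and put $S'=\{u\in L_n:J_m(S_u)\ge c_1\}$. Then $|S|\ge b_m|S'|$. The observation below $u$ can be generated from $\sigma_u$ if $u\in S'$. By (6), it can be generated from a $\kappa$-sample of $\{u\}$ otherwise. Hence $J_n(S')\ge c_1$, and so $b_{n+m}\ge b_nb_m$. Fekete's lemma gives the rest. $\square$

The next lemma says that a set much smaller than $\beta^n$ is inefficient even in proportion to its size. Define $p>1$ by $d^{(p-1)l}=2$.

**Lemma 6** *For every $0<\xi<\beta$ there is $C$ such that, for all $n$ and all $S\subset L_n$,*

$$J_n(S)\le C(|S|\xi^{-n})^p+C4^{-n/l}.$$

**Proof:** We use induction on $n$. Since $J_n\le\log k$, a large $C$ covers all $n<n_0+l$. Let $n\ge n_0+l$. If $J_{n-l}(S_u)\ge c_1$ for some $u\in L_l$, then

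$$|S|\xi^{-n}\ge\inf_{m\ge n_0}b_m\xi^{-m-l}>0,$$

and again a large $C$, independent of $n$, suffices. Otherwise Lemma 4(b) and the induction hypothesis give

$$J_n(S)\le\tfrac14d^{-l}\sum_{u\in L_l}\Big(C(|S_u|\xi^{l-n})^p+4C4^{-n/l}\Big).$$

Since $\sum_u|S_u|^p\le|S|^p$ and $\xi^{lp}\le d^{lp}=2d^l$, the bound follows with the same $C$. $\square$

**Lemma 7** *There are $\beta'>\beta$, $t\in(0,1)$ and $C$ with the following property. Let $n$ be large and $J_n(S)\ge c_1$. Then there is a set $\Gamma\not\ni\rho$ which meets each path from $\rho$ to $L_n$ exactly once, and whose part $\Gamma_j$ of height $j$ satisfies*

$$J_j(S_u)\le Ct^{pj}\ \ (u\in\Gamma_j),\qquad|\Gamma_j|\,t^{pj}\le C|S|\beta'^{-j}.\tag{7}$$

**Proof:** Let $t=4^{-1/(lp)}$, and choose $\xi<\beta$ with $\beta':=\xi t^{1-p}>\beta$. Call a vertex $u$ of height $j$ light if $|S_u|<(\xi t)^j$. By Lemma 6, a light vertex has $J_j(S_u)\le Ct^{pj}$. In particular $\rho$ is not light when $n$ is large.

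Let $\Gamma$ consist of the first vertex on each path which is light or is a leaf. The first bound in (7) holds. The parents of $\Gamma_j$ are not light, so $|\Gamma_j|\le d|S|(\xi t)^{-j-1}$. This is the second bound. $\square$

Let $a_n=\min\{|S|:S\subset L_n,\ I(\sigma_\rho;\sigma_S)\ge c_1/2\}$. This is a cost of reading without the help of a sample.

**Proposition 8** *(a) $\beta\ge1/\eta(M)$.*

*(b) If $M$ has the form (3) or (4), then $a_n\le C\beta^n$.*

**Proof:** Let $n$ be large, let $S$ attain $b_n$, and take $\Gamma$ from Lemma 7. Let $O_u$ be the part of the observation below $u\in\Gamma$. By (7),

$$\sum_{u\in\Gamma_j}I_u\le C\beta^n\beta'^{-j}.\tag{8}$$

Lemma 4(a) now gives $c_1\le Cn\big(\beta\max\{\eta(M),1/\beta'\}\big)^n$. Since $\beta<\beta'$, part (a) follows.

For (b) we replace each weak observation $O_u$ by a strong one which is used rarely. This is a comparison in the "less noisy" order of channels; see [6] for earlier comparisons of this type on trees.

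Fix $u\in\Gamma_j$. Let $V$ be any family of local observations at the other vertices of $\Gamma$. Let $\mu$ and $\bar\mu$ be the conditional laws of $\sigma_u$ given $(\sigma_\rho,V)$ and given $V$. Both are mixtures of rows of $\mathbf M$. Therefore the corresponding densities of $O_u$, namely $\mu\cdot(1+g_u)$ and $\bar\mu\cdot(1+g_u)$, lie between $\min\mathbf M_{i,i'}$ and $1/\min\pi_i$. On this range relative entropy is comparable to squared $L^2$ distance. Thus, up to factors depending only on $M$,

$$I(\sigma_\rho;O_u\mid V)\asymp\mathbf E\,B(\mu-\bar\mu),\qquad\text{where }B(z)=\mathbf E(z\cdot g_u)^2\text{ for fixed }z.\tag{9}$$

By (5), $B(z)\le CI_u|z|^2$.

Let $O'_u$ be the symbols on a set of $a_j$ leaves below $u$ with $I(\sigma_u;O'_u)\ge c_1/2$. Relation (9) also holds for $O'_u$, with its own form $B'$. On vectors of sum zero we have $B'(z)=s|z|^2$ for some $s$. For (3) this is because the space is one-dimensional, and for (4) it is because $B'$ is invariant under permutations of the symbols. By (5), $c_1/2\le\sum_i\pi_iB'(e_i-\pi)\le2s$, where $e_i$ is the $i$th unit vector. Hence there is a constant $C_1$ with

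$$I(\sigma_\rho;O_u\mid V)\le C_1I_u\cdot I(\sigma_\rho;O'_u\mid V).\tag{10}$$

By (7) there is a constant $j_0$ such that $C_1I_u\le1$ whenever $j\ge j_0$. Go through the vertices of $\Gamma$ one at a time.

- If $j\ge j_0$, toss an independent coin. Replace $O_u$ by $O'_u$ with probability $C_1I_u$, and by nothing otherwise.
- If $j<j_0$, replace $O_u$ by the symbols on all leaves below $u$.

No step decreases the information on the root, by (10) and the chain rule in the first case, and by data processing in the second. We end with a random set $S'\subset L_n$, independent of the symbols, whose information on the root is at least $c_1$ on average. By (7) and (8),

$$\mathbf E|S'|\le C\beta^ns_n,\qquad\text{where }s_n=1+\sum_{j<n}a_j\beta'^{-j}.$$

With probability at least $c_1/(2\log k)$ the set $S'$ has information at least $c_1/2$, and then $|S'|\ge a_n$. So $a_n\le C\beta^ns_n$ for all large $n$. It follows that $s_{n+1}\le s_n(1+C(\beta/\beta')^n)$. Therefore $s_n$ is bounded, and (b) follows. $\square$

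## 3 Marginals on $r$ leaves

Let $\mathbf P_h$ and $\mathbf P^i_h$ be the laws of $\sigma_{L_h}$ under $\mathbf P$ and $\mathbf P^i$. When the problem is solvable, the $\mathbf P^i_h$ do not all merge. Nevertheless their marginals of bounded order can be produced while hardly ever looking at the root.

**Proposition 9** *For every $r$ and all large $h$, there are probability measures $\nu_1,\dots,\nu_k$ on $\mathcal A^{L_h}$ such that $\mathbf P^i_h$ and $(1-\kappa)\mathbf P_h+\kappa\nu_i$ have the same marginal on every set of at most $r$ leaves.*

For this we need Theorem B with the $L^1$ norm in place of the $L^2$ norm. We get it from a fourth moment bound.

Let $\mathcal I=L_h\times\{1,\dots,k-1\}$, and put $X_{(v,a)}=\mathbf 1\{\sigma_v=a\}$. For $\mathbf i\in\mathcal I^m$, let $\operatorname{cum}(\mathbf i)$ be the joint cumulant of $X_{i_1},\dots,X_{i_m}$ under $\mathbf P$. Let $\operatorname{top}(\mathbf i)$ be the last common ancestor of the leaves occurring in $\mathbf i$.

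**Lemma 10** *Fix $\zeta$ with $\theta\sqrt d<\zeta<1$. For every $m\ge2$ there is $C_m$ such that, for every $h$ and every $u\in L_{h-j}$,*

$$\sum_{\mathbf i\in\mathcal I^m:\ \operatorname{top}(\mathbf i)=u}\operatorname{cum}(\mathbf i)^2\le C_m\zeta^{2j}.$$

**Proof:** Suppose that the smallest subtree containing the leaves of $\mathbf i$ has $e$ edges. We first show that $|\operatorname{cum}(\mathbf i)|\le C_m\theta^e$. This is clear if $e=0$.

Otherwise cut the subtree, at its top and at its branch points, into at most $2m$ descending paths of lengths $s_1,s_2,\dots$. The symbol at the top has law $\pi$, and path number $a$ carries the channel $\mathbf M^{s_a}$. Replace this channel by $\Pi+z_a(\mathbf M^{s_a}-\Pi)$, with $0\le z_a\le1$.

The cumulant becomes a polynomial in the $z_a$, of degree bounded in terms of $m$. The coefficient of $\prod_az_a^{n_a}$ is at most $C_m\prod_a\theta^{s_an_a}$ in absolute value. If some $z_a=0$, the variables split into two nonempty independent groups, so the cumulant vanishes. Hence only monomials containing every $z_a$ occur. Setting all $z_a=1$ gives the claim.

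At most $k^m(e+1)^{2m}d^e$ tuples have top $u$ and $e$ edges. To see this, start from $u$ and add the leaves one at a time, specifying for each a point of attachment, a length, and a descending path of that length. The lengths add up to $e$. Since $e\ge j$, the sum in the lemma is at most $C_m\sum_{e\ge j}(e+1)^{2m}(d\theta^2)^e\le C'_m\zeta^{2j}$. $\square$

**Lemma 11** *For every $r$ there is $C_r$ such that $\|f\|_4\le C_r\|f\|_2$ for all $h\ge1$ and all $f$ on $\mathcal A^{L_h}$ of degree at most $r$. The norms are taken under $\mathbf P_h$.*

**Proof:** We use Wick products and their diagram formula [4]. For $\mathbf i\in\mathcal I^r$, let ${:}X_{\mathbf i}{:}$ be the coefficient of $t_1\cdots t_r$ in $\exp(\sum t_aX_{i_a})/\mathbf E\exp(\sum t_aX_{i_a})$. It equals $X_{i_1}\cdots X_{i_r}$ plus terms of lower degree. Arrange $4r$ positions in four rows of length $r$. The diagram formula reads

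$$\mathbf E\prod_{a=1}^4{:}X_{\mathbf i^a}{:}\ =\sum_{\mathcal P}\prod_{B\in\mathcal P}\operatorname{cum}(\mathbf i_B),$$

where $\mathcal P$ runs over the partitions of the positions in which every block meets at least two rows. (Multiply the four generating functions and take expectations. The denominators cancel the cumulants lying within one row.)

For an array $F$ on $\mathcal I^r$ with Euclidean norm $|F|$, put $H_F=\sum_{\mathbf i}F(\mathbf i)\,{:}X_{\mathbf i}{:}$. We claim that

$$\mathbf EH_F^4\le C_r|F|^4.\tag{11}$$

Expand the left side by the diagram formula. Fix $\mathcal P$, and for each block $B$ fix a height $j_B$ and a vertex $u_B\in L_{h-j_B}$. By Cauchy–Schwarz and Lemma 10, the terms with $\operatorname{top}(\mathbf i_B)=u_B$ for all $B$ contribute at most

$$C_r\prod_B\zeta^{j_B}\prod_{a=1}^4G_a.$$

Here $G_a^2$ is the sum of $F(\mathbf i^a)^2$ over those $\mathbf i^a$ in which every position belonging to a block $B$ carries a leaf below $u_B$.

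Keep the heights fixed. The number $G_a$ depends only on the $u_B$ for which $B$ meets row $a$, and the sum of $G_a^2$ over these variables is at most $|F|^2$. Each variable $u_B$ occurs in at least two of the $G_a$. For two or more nonnegative functions we have $\sum_x\prod_aG_a(x)\le\prod_a(\sum_xG_a(x)^2)^{1/2}$. Applying this to one variable at a time gives $\sum_{(u_B)}\prod_aG_a\le|F|^4$. Summing over the heights and the partitions proves (11).

We now use induction on $r$, the case $r=0$ being trivial. Write $f$ as a combination of products of at most $r$ variables $X_{(v,a)}$ with distinct $v$. Let $F$ be the array of the coefficients of degree $r$, each product being listed once.

Given $\sigma_{L_{h-1}}$, the leaves are independent. Since $M$ is positive, the conditional covariance matrix of $(X_{(v,a)})_{a<k}$ has least eigenvalue at least some $c=c(M)>0$. The component of degree $r$ in the conditional orthogonal (Hoeffding) decomposition of $f$ has the coefficients $F$, with each variable centered at its conditional mean. Hence $\mathbf Ef^2\ge c^r|F|^2$, and (11) gives $\|H_F\|_4\le C\|f\|_2$.

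Finally, $f-H_F$ has degree at most $r-1$. So $\|f-H_F\|_4\le C_{r-1}\|f-H_F\|_2\le C\|f\|_2$, and the lemma follows. $\square$

**Proof of Proposition 9:** We use the duality between polynomials and matching marginals, as in [1]. Let $f$ have degree at most $r$. Hölder's inequality $\|f\|_2\le\|f\|_1^{1/3}\|f\|_4^{2/3}$ and Lemma 11 give $\|f\|_2\le C_r^2\|f\|_1$. By Theorem B, for large $h$ and all such $f$,

$$|\mathbf E^if-\mathbf Ef|\le Ce^{-ch/2}\|f\|_2\le\kappa\,\mathbf E|f|.$$

So the functional $\phi_i(f)=\kappa^{-1}(\mathbf E^if-(1-\kappa)\mathbf Ef)$ is nonnegative on nonnegative functions of degree at most $r$, and $\phi_i(1)=1$. Therefore $\phi_i(f)\le\max f$ on this space. By the Hahn–Banach theorem, $\phi_i$ extends to all functions with the same bound. Such an extension is integration against a probability measure $\nu_i$. $\square$

## 4 From counts to leaves

**Proposition 12** *For every $r\ge1$ there are $h$ and $C$ with the following property. Let $n>h$, and let $f$ be any function on $\mathcal A^{L_n}$. Then there is a random set $S\subset L_{n-h}$, independent of the symbols, with*

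$$\mathbf E|S|\le CnN^{4/r}w(f),$$

*such that $f(\sigma_{L_n})$ can be simulated from $\sigma_S$, a $\kappa$-sample of $L_{n-h}\setminus S$, and randomness independent of the symbols. The error is at most $C/N$ in total variation under every $\mathbf P^i$. Moreover,*

$$\operatorname{adv}(f(\sigma_{L_n}))\le C\big(\mathbf EJ_{n-h}(S)\big)^{1/2}+C/N.\tag{12}$$

Two ideas from elsewhere lie behind the proof. One is that bounded independence plus noise fools computations with small memory [7, 3]. The other is that a short summary can be traded for a few fixed coordinates [15]. In [7, 3] the order of independence grows with the memory, and the reference measure is uniform. Here $r$ stays bounded, the width is a power of $N$, and both measures are dependent. We achieve this by splitting the noise of the last step into $r$ parts, each of which hides one leaf.

**Proof:** *Step 1: the noise.* Let $\alpha=\frac12\min\mathbf M_{i,j}$, and write $\mathbf M_{i,j}=\alpha/k+(1-\alpha)\mathbf M'_{i,j}$ with $M'$ a channel. Let $\tau\in\mathcal A^{L_n}$ be produced from $\sigma_{L_{n-1}}$ through $M'$.

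Independently, give each leaf one of the colours $1,\dots,r$ with probability $\alpha/r$ each, and leave it uncoloured otherwise. Let $\Omega_s$ be the set of leaves of colour $s$. Let $(U_v)_{v\in L_n}$ be independent uniform symbols. We may take $\sigma_v=U_v$ on coloured leaves and $\sigma_v=\tau_v$ on the others.

*Step 2: the set $S$.* Repeat the protocols of Definition 2 and take a majority. For each $A\subset L_n$ we get a protocol with error at most $N^{-2}$ on every input, and with at most $Cnw(f)$ bits. Let $m_A(x_A)$ denote its message together with the shared coins. For $v\in A$ put $\iota(v,A)=I(U_v;m_A(U_A))$. Since the $U_v$ are independent,

$$\sum_{v\in A}\iota(v,A)\le I(U_A;m_A(U_A))\le Cnw(f).$$

Call an uncoloured leaf $v$ **exposed** if $\iota(v,\Omega_s\cup\{v\})>N^{-4/r}$ for some $s$. The set $\Omega_s\setminus\{v\}$ is independent of the colour of $v$, so

$$\mathbf E\sum_{v\in L_n}\iota(v,\Omega_s\cup\{v\})=\frac r\alpha\,\mathbf E\sum_{v\in\Omega_s}\iota(v,\Omega_s)\le Cnw(f).$$

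Hence the expected number of exposed leaves is at most $CnN^{4/r}w(f)$. Choose $h$ so that Proposition 9 holds at depth $h-1$. Let $S$ be the set of vertices of $L_{n-h}$ which have an exposed leaf below them. From now on the colouring is fixed.

*Step 3: differences of order $r$.* Consider functions on $\mathcal A^{L_n}$ whose values are signed measures on the range of $f$, with the $\ell^1$ norm. Let $T_s$ be the operator which averages uniformly over the coordinates in $\Omega_s$. Let $E_v$ set coordinate $v$ to the symbol $1$, and let $D_v=\mathrm{Id}-E_v$. Let $\Phi_0(x)$ be the point mass at $f(x)$, and put $\Psi=T_1\cdots T_r\Phi_0$. Thus $\Psi(\tau)$ is the conditional law of $f(\sigma_{L_n})$ given $\tau$.

We claim that for distinct leaves $v_1,\dots,v_r$, none of them exposed,

$$\max_x\|D_{v_1}\cdots D_{v_r}\Psi(x)\|_1\le CN^{-2}.\tag{13}$$

If some $v_s$ is coloured, the left side is zero. Otherwise define $\Phi_s=D_{v_s}T_s\Phi_{s-1}$ and $e_s=\max_x\|\Phi_s(x)\|_1$. The operators act on disjoint sets of coordinates, so the left side of (13) is $e_r$.

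Let $A=\Omega_s\cup\{v_s\}$. Fix the coordinates of $x$ outside $A$, and regard $\Phi_{s-1}$ as a function $G$ of $z\in\mathcal A^A$. The earlier operators act outside $A$. Therefore

$$G(z)=\sum_{y\in\mathcal A^{L_n\setminus A}}\omega(y)\,\Phi_0(z,y),\qquad\sum_y|\omega(y)|\le2^{s-1},$$

with weights $\omega$ not depending on $z$.

In this sum, replace $f(z,y)$ by the output of the second player on input $y$ and message $m$. Call the result $\widehat G(m)$. For every $z$ we have $\mathbf E\|G(z)-\widehat G(m_A(z))\|_1\le2^sN^{-2}$. Let $\widetilde G(m)$ be a point of the range of $G$ nearest to $\widehat G(m)$. Then

$$\|\widetilde G(m)\|_1\le e_{s-1},\qquad\mathbf E\|G(z)-\widetilde G(m_A(z))\|_1\le2^{s+1}N^{-2}.$$

Now

$$\Phi_s(x)=\mathbf E[G(U_A)\mid U_{v_s}=x_{v_s}]-\mathbf E[G(U_A)\mid U_{v_s}=1].$$

Since $v_s$ is not exposed, Pinsker's inequality shows that the laws of $m_A(U_A)$ under these two conditionings are at $\ell^1$ distance at most $CN^{-2/r}$. Replacing $G(U_A)$ by $\widetilde G(m_A(U_A))$, we obtain

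$$e_s\le CN^{-2/r}e_{s-1}+2^{s+2}N^{-2}.$$

As $e_0=1$, this proves (13).

*Step 4: replacement.* We use Lindeberg's method. Let $B$ be the block of $d^h$ leaves below a vertex $u\in L_{n-h}\setminus S$. Expanding $\prod_{v\in B}(E_v+D_v)$ gives

$$\Psi=\sum_{J\subset B}\ \prod_{v\in B\setminus J}E_v\prod_{v\in J}D_v\,\Psi .$$

The term indexed by $J$ depends on $x_B$ only through $x_J$. If $|J|\ge r$, its norm is at most $2^{|J|}CN^{-2}$ by (13). The size of $B$ does not depend on $n$. So, with the other coordinates fixed, two laws for $x_B$ with the same marginals on all sets of at most $r$ leaves give averages of $\Psi$ which differ by at most $CN^{-2}$.

Condition on the symbols at levels up to $n-h$. The blocks of $\tau$ are then independent. The block below $u$ is obtained from $\mathbf P_{h-1}^{\sigma_u}$ by one further level of $M'$. Apply that further level to $\mathbf P_{h-1}$ and to the measures $\nu_i$ of Proposition 9, and call the results $\mu_0$ and $\mu_i$. Any $r$ leaves have at most $r$ parents. Hence the block below $u$ has the same marginals of order at most $r$ as $(1-\kappa)\mu_0+\kappa\mu_{\sigma_u}$.

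Replace the law of the block by this mixture, for one $u\notin S$ after another. There are at most $N$ steps, so the law of the output changes by at most $C/N$.

The new configuration can be generated from the permitted data. For $u\in S$, draw the block from its true law given $\sigma_u$. For $u\notin S$, draw it from $\mu_{\sigma_u}$ if $u$ is in the sample, and from $\mu_0$ otherwise. Then overwrite the coloured leaves by uniform symbols and apply $f$.

For each colouring, data processing and (1) bound the advantage of the simulated output by $CJ_{n-h}(S)^{1/2}$. Averaging over the colouring gives (12). $\square$

**Proof of Theorem 1:** If the problem is not solvable, then $I(\sigma_\rho;\sigma_{L_n})\to0$. By Lemma 4(b) the convergence is exponential, and the theorem follows from (1).

Suppose that the problem is solvable. We prove the bound for every $\xi<\beta$, which suffices by Proposition 8(a). Choose $r$ and $\xi'$ with $\xi d^{4/r}<\xi'<\beta$. Since $p>1$ and $J_m\le\log k$, Lemma 6 implies that $J_m(S)\le C|S|\xi'^{-m}+C4^{-m/l}$. If $w(f)\le\xi^n$, the set $S$ of Proposition 12 therefore satisfies

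$$\mathbf EJ_{n-h}(S)\le Cn\big(\xi d^{4/r}/\xi'\big)^n+C4^{-n/l}.$$

Now (12) gives $\operatorname{adv}(f(\sigma_{L_n}))\le CN^{-c}$.

The counts of $\xi^n$ pools have width $O(n\xi^n)$, so the last assertion follows by increasing $\xi$ slightly. $\square$

**Proof of Theorem 2:** Put $\gamma=\log\beta/\log d$ and $\epsilon_0=c_1/(4k)$, and let $0<\epsilon\le\epsilon_0$. By (1) and Proposition 8(b), $R_n(\epsilon)\le a_n\le C\beta^n$. By the proof of Theorem 1, $W_n(\epsilon)>\xi^n$ for every $\xi<\beta$ and all large $n$. With (2), this shows that all three quantities are $N^{\gamma+o(1)}$. The bounds on $\gamma$ follow from $\sqrt d<1/|\lambda_2(M)|\le\beta\le d$. $\square$

## 5 Proof of Theorem 3

**Proof:** The lower bound is part of Theorem 2. For the upper bound we run the diluted tree argument of [12] on a thinner tree.

Fix $\xi\in(1/\lambda,d)$. Choose integers $m$ and $D$ with $\lambda^{-m}<D\le\xi^m$. Select $D$ vertices of $L_m$, repeat the same selection below each of them, and continue. For each multiple $n$ of $m$ this gives a set $S_n\subset L_n$ with $|S_n|\le\xi^n$.

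Both channels have the form $\mathbf M=\lambda\,\mathrm{Id}+(1-\lambda)\Pi$. So we may declare each edge open with probability $\lambda$, copy symbols along open edges, and draw fresh symbols from $\pi$ along the others. Let $Z_n$ be the number of vertices of $S_n$ joined to $\rho$ by open paths. Along multiples of $m$ this is a Galton–Watson process of mean $D\lambda^m>1$. It tends to infinity with some positive probability, which we call $4\epsilon$.

Choose $B$ with $\mathbf P[\mathrm{Bin}(B,2\epsilon)\ge2]\ge2/3$, and then a multiple $h$ of $m$ with $\mathbf P[Z_h\ge B]\ge3\epsilon$. These choices do not depend on $\delta_1$ or $q$.

For (3), let $i$ be the second symbol and $\delta=\delta_1$. For (4), let $i$ be any symbol, and recall that $\delta=(1-\lambda)/q$. In both cases $\mathbf M_{j,i}=\delta$ for $j\ne i$, and $\delta\to0$ in the limit under study.

Let $n=sh$. Mark the vertices of $S_n$ which have symbol $i$. Going up $h$ levels at a time, mark a selected vertex if at least two of its selected descendants $h$ levels below are marked. Let $x_s$ be the probability under $\mathbf P^i$ that the root is marked, and let $y_s$ be the largest such probability under $\mathbf P^j$, $j\ne i$. Then $x_0=1$, $y_0=0$, and

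$$x_{s+1}\ge\mathbf P[Z_h\ge B]\ \mathbf P[\mathrm{Bin}(B,x_s)\ge2],\qquad y_{s+1}\le d^{h+1}\delta+d^{2h}y_s^2 .$$

In the second inequality, $d^{h+1}\delta$ bounds the probability that $i$ appears in the first $h$ levels.

By induction $x_s\ge2\epsilon$. For small $\delta$, induction also gives $y_s\le2d^{h+1}\delta\le\epsilon$. Hence $\operatorname{adv}(\sigma_{S_n})\ge\epsilon$ for all multiples $n$ of $h$. The problem is therefore solvable, and $R_n(\min\{\epsilon,\epsilon_0\})\le\xi^n$ along these $n$. Theorem 2 gives $\gamma\le\log\xi/\log d$ for all small $\delta$. Let $\xi\downarrow1/\lambda$. $\square$

**Remark 13** *The special form of the channel enters the equality of the three exponents only through (10). We do not know whether they agree for every positive channel. The proofs do not cover channels with zero entries, the critical case $d|\lambda_2(M)|^2=1$, or pools chosen adaptively on the basis of earlier counts.*

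## References

[1] Bogdanov, A., Ishai, Y., Viola, E. and Williamson, C. (2016) Bounded indistinguishability and the complexity of recovering secrets, *CRYPTO 2016*.

[2] Cohen, J. E., Iwasa, Y., Rautu, Gh., Ruskai, M. B., Seneta, E. and Zbaganu, Gh. (1993) Relative entropy under mappings by stochastic matrices, *Linear Algebra Appl.* **179**, 211–235.

[3] Forbes, M. A. and Kelley, Z. (2018) Pseudorandom generators for read-once branching programs, in any order, *FOCS 2018*.

[4] Giraitis, L. and Surgailis, D. (1986) Multivariate Appell polynomials and the central limit theorem, in *Dependence in Probability and Statistics*, Birkhäuser, 21–71.

[5] Gu, Y. and Polyanskiy, Y. (2020) Non-linear log-Sobolev inequalities for the Potts semigroup and applications to reconstruction problems, arXiv:2005.05444.

[6] Gu, Y., Roozbehani, H. and Polyanskiy, Y. (2020) Broadcasting on trees near criticality, arXiv:2005.07801.

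[7] Haramaty, E., Lee, C. H. and Viola, E. (2018) Bounded independence plus noise fools products, *SIAM J. Comput.* **47**, 493–523.

[8] Huang, H. and Mossel, E. (2025) Optimal low degree hardness for broadcasting on trees, arXiv:2502.04861.

[9] Jain, V., Koehler, F., Liu, J. and Mossel, E. (2019) Accuracy-memory tradeoffs and phase transitions in belief propagation, *COLT 2019*.

[10] Janson, S. and Mossel, E. (2004) Robust reconstruction on trees is determined by the second eigenvalue, *Ann. Probab.* **32**, 2630–2649.

[11] Koehler, F. and Mossel, E. (2021) Reconstruction on trees and low-degree polynomials, arXiv:2109.06915.

[12] Mossel, E. (2001) Reconstruction on trees: Beating the second eigenvalue, *Ann. Appl. Probab.* **11**, 285–300.

[13] Mossel, E. and Peres, Y. (2003) Information flow on trees, *Ann. Appl. Probab.* **13**, 817–844.

[14] Sly, A. (2011) Reconstruction for the Potts model, *Ann. Probab.* **39**, 1365–1406.

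[15] Unruh, D. (2007) Random oracles and auxiliary input, *CRYPTO 2007*.
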